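\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\od}{^{\otimes d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\title{Small Covers for Near-Zero Sets of Polynomials:\\ A Short Proof via Dense Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider the points of a radius-$R$ ball in $\R^m$ at which every member of a codimension-$k$ space of
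degree-$d$ forms is nearly zero. Diakonikolas and Kane (FOCS 2020) proved that this set has an
$\eps$-cover of size $M=(2(R/\eps)dkm)^{O(d^2k^{1/d})}$, computable in time $\poly(M)$.
We give a short, self-contained proof of both assertions. It also lowers the cover size to
$(2R/\eps)^{O(dk^{1/d})}$, where the exponent is optimal up to a universal constant for $k\ge 6^d$.

The proof rests on one observation. Every large separated set has a ball in which its points, seen from the center,
are long and nearly orthogonal. By the Cauchy--Schwarz inequality, the $d$-th tensor powers of such vectors
cannot all be close to a $k$-dimensional subspace.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background and Motivation}

In many latent variable models, the low-degree moments of the data reveal a large space of polynomials that are
nearly zero at each of the $k$ hidden parameters. Diakonikolas and Kane~\cite{DK20} showed that this information
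confines the parameters to a small, efficiently computable family of balls. From this covering theorem they derived
algorithms, quasi-polynomial in $k$, for learning mixtures of spherical Gaussians, of linear regressions and of
hyperplanes, and for learning positive combinations of ReLUs.

Their proof is an induction on the degree and the dimension together. It fixes a block of coordinates and calls
the chosen values good or bad according to the singular values of an evaluation map. Good values lead to a problem
of lower degree. A two-sided estimate of a Gram determinant shows that the bad values lie near a subspace,
which leads to a problem of lower dimension. The bound is then extracted from a recurrence for a function of six parameters.

In this paper we prove the covering theorem directly. The existence of the cover follows from a packing argument in a
single ball, with no induction on the degree or the dimension. The same argument drives a deterministic algorithm.
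We do not revisit the learning applications.

\subsection{Overview of the Approach}\label{ssec:overview}

By duality, the near-zero set consists of the points $x$ for which $x\od$ is close to a fixed subspace $W$ of dimension
at most $k$. It is enough to bound the size of an $\eps$-separated set $P$ of such points.
Let $n$ be a large constant times $dk^{1/d}$, and suppose that $|P|$ is much larger than $(R/\eps)^{2n}$.

Choose a ball, with center $c$ and radius $r\gtrsim\eps$, that roughly maximizes the number of points of $P$ in it divided by
$r^{2n}$. A cap at height $tr$ fits inside a ball of radius $r\sqrt{1-t^2}$, so it holds only an $O((1-t^2)^n)$ fraction
of these points. Thus the vectors $z=(x-c)/r$ resemble random unit vectors in $\R^n$: they have constant length, and their
inner products have Gaussian tails at scale $n^{-1/2}$. In particular, $\E[(z\cdot z')^{2d}]\le O(d/n)^d$.

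On the other hand, vectors of constant length whose $d$-th powers are near a $k$-dimensional subspace satisfy
$\E[(z\cdot z')^{2d}]\ge 2^{-O(d)}/k$. For our choice of $n$, the two bounds are incompatible.

One point needs care: the hypothesis is about $x\od$, not $(x-c)\od$. So instead of subtracting $c$, we
project onto a hyperplane orthogonal to $c$. This map is linear, and hence preserves the hypothesis. It sends $c$ to
the origin and discards only one direction, which is too little to make the vectors short.

\subsection{Main Result: A Short Proof of the Covering Theorem}

Let $d,k,m$ be positive integers, and let $V$ be a subspace of codimension at most $k$ in the space of real homogeneous
degree-$d$ polynomials on $\R^m$. For $R,\delta>0$, its near-zero set is
\[
S=S(V,R,\delta)=\{x\in\R^m : \|x\|\le R \text{ and } |p(x)|\le\delta\|p\|_{\ell_2}\text{ for all }p\in V\}\;,
\]
where $\|p\|_{\ell_2}$ is the Euclidean norm of the symmetric tensor of $p$. We reprove the following result.

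\begin{theorem}[{\cite[Theorems 15 and 25]{DK20}}]\label{thm:dk}
For some universal constant $C>0$, whenever\footnote{The restriction $\eps\le R$ appears in the proof in~\cite{DK20}
rather than in the statement. For $\eps>R$, the origin alone is a cover.}
\[
\delta^{\frac{1}{(C+1)d}}\,(2Rdkm)^{\frac{C}{C+1}}\le\eps\le R\;,
\]
the set $S$ has an $\eps$-cover with at most $M=(2(R/\eps)dkm)^{C^2d^2k^{1/d}}$ points.
Such a cover can be computed from a basis of $V$ in time $\poly(M)$.
\end{theorem}

Our argument gives somewhat more.

\begin{theorem}[informal]\label{thm:informal}
Let $0<\eps\le R$. If $\delta^{1/d}\le\eps/25$, then $S$ has an $\eps$-cover of size $(2R/\eps)^{O(dk^{1/d})}$.
If $\delta^{1/d}\le\eps/(2m)^6$, then such a cover can be computed deterministically in time $(2mR/\eps)^{O(dk^{1/d})}$.
\end{theorem}

\noindent The precise versions are Theorems~\ref{thm:exist} and~\ref{thm:alg}.
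Theorem~\ref{thm:dk} is deduced at the end of Section~\ref{ssec:alg}.

\paragraph{Discussion.}
Two examples show that the existence statement is sharp up to constants. First, following~\cite{DK20}, let $V$ consist of the
forms that vanish on an $s$-dimensional subspace. Its codimension is $\binom{s+d-1}{d}\le(e(s+d)/d)^d$, and every
$\eps$-cover of $S$ has at least $(R/\eps)^s$ points. When $k\ge6^d$ and $m$ is large enough, we may take
$s=\lfloor dk^{1/d}/6\rfloor$. In this range, Theorem~\ref{thm:informal} therefore removes the factor $d$ between
the upper and lower exponents of~\cite{DK20}. Second, $S$ always contains the ball of radius $\min\{R,\delta^{1/d}\}$
about the origin. Once this radius reaches $2\eps$, a cover needs $2^m$ points.

\paragraph{Prior Work on Covers and Related Techniques.}
The only earlier proof of Theorem~\ref{thm:dk} that we know of is the original one. From~\cite{DK20} we keep the description
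of $S$ by tensor powers, which appears there in the proof of Proposition~24, and the observation that a projection of a near-zero
set lies in another near-zero set. Zhang and Kileel~\cite{ZK23} bound the covering numbers of varieties and semialgebraic sets
in terms of their dimension. Since $S$ has nonempty interior, a direct application of such bounds gives the exponent $m$.
Later work of Diakonikolas and Kane~\cite{DK24} obtains faster algorithms for several of the learning problems by a different
method, implicit moment estimation.

Our ingredients are known individually. Andoni and Razenshteyn~\cite{AR15}, in their work on nearest neighbor search,
repeatedly enclose dense caps in smaller balls until the remaining points look random. They also restrict the search to caps
centered at data points, as we do. Choosing a ball to maximize mass divided by a power of the radius is a standard
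device in harmonic analysis, familiar from the two-ends reduction that goes back to Wolff~\cite{Wol95}.
Lemma~\ref{lem:welch} is the usual Frobenius-norm argument for the Welch bound~\cite{Wel74,DHC12}.
In a related spirit, Barak, Kothari and Steurer~\cite{BKS17} combine conditioning on large inner products with
Frobenius-norm estimates to find rank-one matrices near a subspace. Our algorithm follows the merge-and-reduce pattern
used for coresets (see, e.g.,~\cite{HM04}), applied to blocks of coordinates.
Our contribution is to combine these ideas into a proof of the covering theorem. No result from these works is assumed.

\subsection{Organization}

Section~\ref{sec:prelims} restates the problem in terms of tensors and records two elementary inequalities.
Section~\ref{sec:main} proves the covering theorem. Appendix~\ref{app} contains the short proofs of the two
inequalities and a remark on the running time.

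\section{Preliminaries}\label{sec:prelims}

\paragraph{Basic Notation and Definitions.}
We write $\|\cdot\|$ for the Euclidean norm of a vector or of the entries of a tensor, and $B(c,r)$ for the closed ball with
center $c$ and radius $r$. A set $X$ is an \emph{$\eps$-cover} of $S$ if each point of $S$ is within distance $\eps$ of a point of $X$.
A set is \emph{$\eps$-separated} if its pairwise distances exceed $\eps$. A maximal $\eps$-separated subset of a set is
an $\eps$-cover of that set. Running times count exact operations on real numbers, with standard linear algebra taking
polynomial time, as is implicit in~\cite{DK20}. Subspaces are given by bases.

\subsection{Tools from Linear Algebra}

Each homogeneous degree-$d$ polynomial can be written as $p(x)=\langle T_p,x\od\rangle$ for a unique symmetric tensor
$T_p$, and $\|p\|_{\ell_2}=\|T_p\|$. Let $W$ be the orthogonal complement of $\{T_p:p\in V\}$ within the symmetric tensors.
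Then $\dim W\le k$. Since $x\od$ is symmetric, $\dist(x\od,W)=\max\{|p(x)|:p\in V,\ \|p\|_{\ell_2}\le1\}$. Hence $S$ equals
\[
Z(W):=\{x\in B(0,R):\dist(x\od,W)\le\delta\}\;.
\]
From now on $d,k,R,\delta$ are fixed, $W$ is any subspace of $(\R^m)\od$ of dimension at most $k$, and $\Pi_W$ is
the orthogonal projection onto $W$. The set $Z(W)$ is compact and contains the origin.

\begin{fact}\label{fact:proj}
Let $A:\R^m\to\R^{m'}$ be linear with operator norm at most $1$. Then $W_A:=A\od W$ has dimension at most $k$, and
$A$ maps $Z(W)$ into $Z(W_A)$.
\end{fact}

\noindent Indeed, $(Ax)\od=A\od x\od$, and $A\od$ also has operator norm at most $1$.

The next lemma, proved in Appendix~\ref{app:near}, gives a way to certify that a point is far from $Z(W)$.

\begin{lemma}\label{lem:near}
Suppose $\delta\le1$. If $\dist(a,Z(W))\le1$ and $\|a\|\ge6$, then $\|\Pi_W a\od\|\ge(\|a\|/2)^d$.
\end{lemma}

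\subsection{Tools from Probability}

The dimension bound enters only through the following form of the Welch bound, proved in Appendix~\ref{app:welch}.

\begin{lemma}\label{lem:welch}
Let $z,z'$ be independent samples from a finitely supported distribution on $\R^m$. Then
\[
\E\big[\|\Pi_W z\od\|^2\big]^2\le k\,\E\big[(z\cdot z')^{2d}\big]\;.
\]
\end{lemma}

\section{Main Geometric Result}\label{sec:main}

We bound the size of the cover in Section~\ref{ssec:exist} and compute it in Section~\ref{ssec:alg}. Throughout, we set
\[
n=\lceil10^4\,dk^{1/d}\rceil\qquad\text{and}\qquad N(\eta)=(1+R^2/\eta^2)^n\;.
\]
The constants have not been optimized.

\subsection{Existence of Small Covers}\label{ssec:exist}

\begin{theorem}\label{thm:exist}
If $0<\eps\le R$ and $\delta\le(\eps/25)^d$, then $Z(W)$ has an $\eps$-cover of size at most
$N(\eps/25)\le(26R/\eps)^{2n}$.
\end{theorem}

The theorem follows from the packing bound below. For existence alone, we could work in a ball of maximum density.
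We find the ball by local search instead, so that one proof serves the algorithm as well.

\begin{proposition}\label{prop:pack}
Let $\eta>0$ satisfy $\delta\le\eta^d$, and let $P\subseteq B(0,R)$ be a finite $24\eta$-separated set with $|P|>N(\eta)$.
Then some $x\in P$ has $\dist(x,Z(W))>\eta$. Such a point can be found in time $\poly(|P|,m^d,n)$.
\end{proposition}

\begin{proof}
After dividing $P$ and $R$ by $\eta$, and $\delta$ by $\eta^d$, we may assume that $\eta=1$.
Define the \emph{density} of a ball $B(c,r)$ to be
\[
\frac{|P\cap B(c,r)|}{(1+r^2)^n}\;.
\]
Given such a ball, let $Q=P\cap B(c,r)$, fix a unit vector $\hat c$ with $c=\|c\|\hat c$, and let $A$ be the orthogonal
projection onto $\hat c^\perp$. Thus $Ac=0$. The \emph{moves} from this ball are the following vectors $v$:
\begin{itemize}
\item $v=\pm(r/2)\hat c$;
\item $v=((x-c)\cdot u)\,u$, where $u=Ax'/\|Ax'\|$, and $x,x'\in Q$ with $Ax'\ne0$.
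\end{itemize}
There are at most $|P|^2+2$ moves. Each has $\|v\|\le r$ and leads to the ball
\[
B_v=B\big(c+v,\sqrt{r^2-\|v\|^2}\big)\;.
\]

Start at $B(0,R)$, whose density exceeds $1$. As long as some move more than doubles the density, make that move.
No density exceeds $|P|$, so we stop after at most $\log_2|P|$ moves. From now on, $c,r,Q,\hat c,A$ refer to the final ball.
Its density exceeds $1$, so it contains two points of $P$, and hence $r>12$.
Let $x$ be uniform on $Q$. Since the search has stopped, every move $v$ satisfies
\begin{equation}\label{eq:stable}
\pr[x\in B_v]\le\frac{|P\cap B_v|}{|Q|}\le2\left(1-\frac{\|v\|^2}{1+r^2}\right)^n\le2\exp\left(-\frac{n\|v\|^2}{2r^2}\right).
\end{equation}
Put $z=Ax/r=A(x-c)/r$, so that $\|z\|\le1$, and let $z'$ be an independent copy of $z$.
The two kinds of moves show, respectively, that these vectors are long and that they are nearly orthogonal.

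\begin{claim}\label{claim:spread}
We have {\rm(i)} $\pr[\|z\|\ge1/2]\ge1/2$ and {\rm(ii)} $\E[(z\cdot z')^{2d}]\le4(2d/n)^d$.
\end{claim}

\begin{proof}
(i) Write $x-c=r(z+\lambda\hat c)$ with $|\lambda|\le1$. Suppose that $\|z\|<1/2$. For the move $v=\pm(r/2)\hat c$ whose sign agrees with $\lambda$,
\[
\|x-c-v\|^2=r^2\big(\|z\|^2+(|\lambda|-1/2)^2\big)\le r^2/2\le r^2-\|v\|^2\;,
\]
so $x\in B_v$. Applying~\eqref{eq:stable} to both signs gives $\pr[\|z\|<1/2]\le4e^{-n/8}\le1/2$.

(ii) We prove the bound for each fixed value of $z'$, which we may take to be nonzero. Let $u=z'/\|z'\|$.
Then $|z\cdot z'|\le|z\cdot u|$, and $z\cdot u=(x-c)\cdot u/r$ because $Au=u$.
If $t>0$ is a value taken by $z\cdot u$, then $v=rtu$ is a move, and $z\cdot u\ge t$ implies
\[
\|x-c-v\|^2=\|x-c\|^2-2r^2t\,(z\cdot u)+r^2t^2\le r^2-r^2t^2=r^2-\|v\|^2\;.
\]
So~\eqref{eq:stable} gives $\pr[z\cdot u\ge t]\le2e^{-nt^2/2}$. This extends to every $t>0$ by raising $t$ to the next
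value taken by $z\cdot u$; if there is none, the probability is zero. The same bound holds for $-u$, which generates the same moves. Therefore
\[
\E[(z\cdot u)^{2d}]\le\int_0^\infty2d\,t^{2d-1}\cdot4e^{-nt^2/2}\,\mathrm{d}t=4\,d!\,(2/n)^d\le4(2d/n)^d\;.\qedhere
\]
\end{proof}

Let $\Pi$ be the orthogonal projection onto $W_A$. Lemma~\ref{lem:welch}, Claim~\ref{claim:spread}(ii) and the choice of $n$ give
\[
\E\big[\|\Pi z\od\|^2\big]^2\le4k(2d/n)^d\le4\cdot5000^{-d}<\big(\tfrac12\cdot16^{-d}\big)^2\;.
\]
In view of Claim~\ref{claim:spread}(i), some $x\in Q$ therefore has both $\|z\|\ge1/2$ and $\|\Pi z\od\|<4^{-d}$.
We find one by trying all points of $Q$. The vector $a=Ax=rz$ then satisfies
\[
\|a\|>6\qquad\text{and}\qquad\|\Pi a\od\|<(r/4)^d\le(\|a\|/2)^d\;.
\]
By Fact~\ref{fact:proj}, and Lemma~\ref{lem:near} applied to $W_A$, we conclude that $\dist(x,Z(W))\ge\dist(a,Z(W_A))>1$.
\end{proof}

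\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Proposition~\ref{prop:pack} with $\eta=\eps/25$, every $\eps$-separated subset of $Z(W)$ has at most $N(\eps/25)$ points.
A maximal one is the required cover.
\end{proof}

\subsection{Algorithmic Version of Theorem~\ref{thm:exist}}\label{ssec:alg}

\begin{theorem}\label{thm:alg}
If $0<\eps\le R$ and $\delta\le(\eps/(2m)^6)^d$, then an $\eps$-cover of $Z(W)$ of size at most $(26R/\eps)^{2n}$
can be computed deterministically in time $(2mR/\eps)^{O(n)}$.
\end{theorem}

Proposition~\ref{prop:pack} finds useless points in a cover. Deleting them makes any cover small, at the cost of a constant factor in the radius.

\begin{lemma}\label{lem:reduce}
Let $\eta>0$ satisfy $\delta\le\eta^d$. Given a finite $\eta$-cover $X$ of $Z(W)$, we can compute a $25\eta$-cover of size at most
$N(\eta)$ in time $\poly(|X|,m^d,n)$.
\end{lemma}

\begin{proof}
Replace each point of $X$ by its nearest point in $B(0,R)$. This does not increase its distance to any point of $B(0,R)$,
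so $X$ is still an $\eta$-cover. Greedily choose a maximal $24\eta$-separated subset $P\subseteq X$, which is a $25\eta$-cover of $Z(W)$.
If $|P|\le N(\eta)$, output $P$. Otherwise, Proposition~\ref{prop:pack} finds a point of $P$ at distance more than $\eta$ from $Z(W)$.
Delete it from $X$, which remains an $\eta$-cover, and choose $P$ again. There are at most $|X|$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The algorithm is recursive. If $m=1$, it outputs $\eps\Z\cap[-R,R]$, an $\eps$-cover with at most
$1+2R/\eps\le N(\eps/25)$ points. If $m\ge2$, it does the following.
\begin{enumerate}
\item Let $A_1$ and $A_2$ be the restrictions to the first $\lceil m/2\rceil$ and the last $\lfloor m/2\rfloor$ coordinates.
\item Recursively compute an $(\eps/50)$-cover $X_i$ of $Z(W_{A_i})$, for $i=1,2$.
\item Apply Lemma~\ref{lem:reduce} to $X_1\times X_2$ with $\eta=\eps/25$, and output the result.
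\end{enumerate}
By Fact~\ref{fact:proj}, $X_1\times X_2$ is an $(\eps/25)$-cover of $Z(W)$. So Step~3 returns an $\eps$-cover
of size at most $N(\eps/25)$, provided that $\delta\le\eta^d$ in every call.

The recursion has depth $\ell=\lceil\log_2m\rceil$, and $50^\ell\le(2^\ell)^6\le(2m)^6$. Hence every radius that occurs,
including every $\eta$, is at least $\eps/(2m)^6$, where $\eps$ is the initial radius. This gives $\delta\le\eta^d$.
It also shows that each of the $2m-1$ calls handles at most $(26(2m)^6R/\eps)^{4n}$ points.
Since $m^d$ and $n$ are at most $(2m)^n$, the total time is $(2mR/\eps)^{O(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dk}]
Take $C=400$. The hypothesis gives
\[
\delta^{1/d}\le\eps\left(\frac{\eps}{2Rdkm}\right)^C\le\frac{\eps}{(2m)^6}\;.
\]
Compute $W$ from $V$ by linear algebra, and apply Theorem~\ref{thm:alg} to $S=Z(W)$. Since $10n\le C^2dk^{1/d}$,
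the cover has at most $(26R/\eps)^{2n}\le(2R/\eps)^{10n}\le M$ points, and the time is $(2mR/\eps)^{O(n)}\le\poly(M)$.
\end{proof}

\appendix

\section{Omitted Proofs and Facts}\label{app}

\subsection{Proof of Lemma~\ref{lem:near}}\label{app:near}

Choose $b\in Z(W)$ with $\|a-b\|\le1$, and $w\in W$ with $\|w-b\od\|\le1$. Put $\alpha=\|a\|\ge6$, so that
$a\cdot b\ge\alpha(\alpha-1)$ and $\|b\|\le\alpha+1$. Using $s^d+1\le(s+1)^d$ for $s\ge0$, we get
\[
\langle w,a\od\rangle\ge\alpha^d\big((\alpha-1)^d-1\big)\ge\alpha^d(\alpha-2)^d
\qquad\text{and}\qquad
\|w\|\le(\alpha+1)^d+1\le(\alpha+2)^d\;.
\]
In particular $w\neq0$, and
$\|\Pi_Wa\od\|\ge\langle w,a\od\rangle/\|w\|\ge\alpha^d\big(\frac{\alpha-2}{\alpha+2}\big)^d\ge(\alpha/2)^d$. \qed

\subsection{Proof of Lemma~\ref{lem:welch}}\label{app:welch}

Regard tensors as vectors, and let $\Sigma=\E[z\od(z\od)^T]$. By the Cauchy--Schwarz inequality for the Frobenius norm,
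\[
\E\big[\|\Pi_Wz\od\|^2\big]=\tr(\Pi_W\Sigma)\le\|\Pi_W\|_F\,\|\Sigma\|_F\;.
\]
Here $\|\Pi_W\|_F^2=\dim W\le k$ and $\|\Sigma\|_F^2=\E[\langle z\od,(z')\od\rangle^2]=\E[(z\cdot z')^{2d}]$. \qed

\subsection{Dependence of the Running Time on $m$}

This remark is not needed for Theorem~\ref{thm:dk}. The informal statement~\cite[Theorem~1]{DK20} assumes that $\delta$ is
sufficiently small, and omits $m$ from both the size and the time. Our size bound is already free of $m$.
The dimension reduction of~\cite[Proposition~24]{DK20} removes $m$ from the time as well, apart from a polynomial
in the size $m^d$ of a tensor. We include a proof.

Regard the members $w_i$ of an orthonormal basis of $W$ as $m\times m^{d-1}$ matrices, and let $G=\sum_iw_iw_i^T$.
Let $H$ be the span of the eigenvectors of $G$ with eigenvalue greater than $(\eps/(4R))^2$.
Since $\tr\,G\le k$, we have $\dim H\le h:=16kR^2/\eps^2$. For $x\in Z(W)$ and a unit vector $u\perp H$,
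expanding $\Pi_Wx\od$ in the $w_i$ and applying the Cauchy--Schwarz inequality gives
\[
|u\cdot x|\,\|x\|^{d-1}=\|u^Tx\od\|\le\|x\|^d\,(u^TGu)^{1/2}+\delta\le(\eps/4)\|x\|^{d-1}+\delta\;.
\]
Suppose that $\delta^{1/d}\le\eps/(2(2h)^6)$, so that in particular $\delta\le(\eps/4)^d$.
Then $|u\cdot x|\le\eps/2$: this follows from the display if $\|x\|\ge\eps/4$, and is immediate otherwise.
So $Z(W)$ lies within distance $\eps/2$ of $H$. If $H=\{0\}$, the origin is a cover. Otherwise, let $A$ be the orthogonal
projection onto $H\cong\R^{\dim H}$. By Fact~\ref{fact:proj}, every $(\eps/2)$-cover of $Z(W_A)$ is an $\eps$-cover of $Z(W)$.
Theorem~\ref{thm:alg} computes one of size at most $(52R/\eps)^{2n}$, and the total time is $\poly(m^d)\,(2kR/\eps)^{O(n)}$.

\end{document}
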